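# An Exact C³ Theorem for Stochastic Integer Programming: One List of Split Cuts for All Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers two stage stochastic integer programs with a fixed rational recourse matrix, fixed rational recourse costs, and a dual feasible second stage relaxation. The C³ (Common Cut Coefficients) Theorem of Sen and Higle shows that disjunctive cuts can be shared among scenarios. We show that a sufficient family of shared cuts can be chosen in advance. From the recourse matrix and costs we construct a list of cut coefficients and split directions that yields the second stage value for every real right hand side. The value is exact for pure integer and mixed 0-1 recourse, and is within a prescribed $\epsilon$ for general mixed-integer recourse. The list does not depend on the scenarios or on the first stage. Its length is polynomial in the input size and $\log(1/\epsilon)$ when the number $p$ of integer variables is fixed, together with either the number of continuous variables or the number of rows other than sign constraints. For pure integer recourse with $m$ rows, subdeterminants at most $\Delta$ and fixed $p\ge4$, the length is $O(m^p\log^p\Delta)$, and we prove that $\Omega(m^{p-2})$ split directions can be necessary.

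## 1. Introduction

Integer recourse arises whenever indivisible decisions must wait for the outcome of a random variable. A decomposition method for such a model faces a long sequence of mixed-integer programs that differ only in their right hand sides. It is natural to ask how much of the work of convexifying them can be done once. The model that we study is

$$\operatorname*{Min}_{x\in X}\; c^\top x+E[f(x,\tilde\omega)], \tag{1}$$

where $f(x,\omega)=\varphi(b(x,\omega))$, $b(x,\omega)=r(\omega)-T(\omega)x$, and

$$\varphi(b)=\inf\{g^\top y \mid Wy\ge b,\ y=(u,z)\in\mathcal Z\},\qquad \mathcal Z=\mathbb R^{n_u}\times\mathbb Z^p. \tag{2}$$

Here $p\ge1$, $n=n_u+p$, and $W=[W_u,W_z]$ has $m$ rows, which include any sign constraints and bounds. An infeasible problem has value $+\infty$. We assume

A1. $W$ and $g$ are integral and do not depend on $\omega$.

A2. $g=W^\top\mu$ for some $\mu\ge0$.

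Rational data can be scaled to satisfy A1, and without A2 every feasible subproblem is unbounded. Nothing is assumed about $X$ or the scenario set $\Omega$ until §4. Throughout, $\Delta\ge2$ is an integer bound on the absolute values of the subdeterminants of $W$ with the row $g^\top$ appended.

Sen and Higle [2000, Theorem 3] proved that a disjunctive cut for one pair $(x,\omega)$ is valid for every other pair once its right hand side is adjusted. Their D² algorithm accumulates such cuts. Their Theorem 8 states that the resulting LP values are eventually exact at the iterates, provided that $\Omega$ is finite, the subproblems are feasible, the integer recourse variables are binary, and the iterates are extreme points of $X$. No bound on the number of cuts is given.

Finite convergence has since been obtained for wider classes by Sen and Sherali [2006], Gade, Küçükyavuz and Sen [2014], Zhang and Küçükyavuz [2014], and Qi and Sen [2017]. Van der Laan and Romeijnders [2024] obtain asymptotic convergence with mixed-integer variables in both stages. These methods generate cuts in response to the decisions and scenarios that they encounter. Kelley, Kazachkov and Ralphs [2025] show how to make a transferred cut support the hull of its disjunction in the new instance.

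For pure integer programs there are also results that cover all right hand sides at once. Blair and Jeroslow [1982] represent the value function through Chvátal-Gomory rounding with fixed multipliers. Wolsey [1981] and Cook, Gerards, Schrijver and Tardos [1986] show that one matrix describes all of the integer hulls. Eisenbrand and Rothvoss [2025] make the right hand side of such a description affine on residue classes. Both approaches can require a number of cuts exponential in the input size, even with two variables (see §5). In fixed dimension, Eisenbrand and Shmonin [2008] solve parametric feasibility questions in polynomial time by partitioning the right hand sides, which is not a cutting plane method.

For a single polyhedron, short split cut derivations are now known. Basu, Conforti, Di Summa and Jiang [2021] treated the plane. Bhardwaj and Narayanan [2026a] proved that polynomially many split cuts reach the integer hull of a pure integer program in any fixed dimension. They then proved that the split rank of such a program is polynomial in arbitrary dimension [2026b]. Their cuts depend on the right hand side, as any short derivation of the whole hull must.

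Our main result, Theorem 6, obtains uniformity and polynomial size together. One list of coefficients, each paired with a split direction, serves every $b\in\mathbb R^m$, and the list has polynomial length in fixed dimension. It gives $\varphi(b)$ exactly for pure integer and mixed 0-1 recourse, and within $\epsilon$ otherwise. The contribution is the common list. We claim no novelty for bounds on the number of rounds needed by a single polyhedron.

In §2 we collect the facts on split disjunctions that we need. The exact C³ Theorem is proved in §3, and §4 gives its consequence for the D² algorithm. In §5 we show that the dependence on $m$ is nearly optimal and discuss the remaining restrictions.

## 2. Split Disjunctions

The single row $g^\top y\ge\varphi(b)$ has common coefficients and is exact, but its right hand side is the quantity we seek. We therefore require that each right hand side follow from the preceding rows by one two-term disjunction.

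**Definition:** A *template* is a pair $(\pi,v)\in\mathbb Q^n\times(\mathbb Z^p\setminus\{0\})$. Its cut for a polyhedron $Q$ is $\pi^\top y\ge\pi_0$, where

$$\pi_0=\inf\{\pi^\top y\mid y=(u,z)\in Q,\ v^\top z\in\mathbb Z\}. \tag{3}$$

A *round* of a list $\mathcal T$ of templates intersects $Q$ with the cuts of all members of $\mathcal T$. ◇◇

A round preserves $Q\cap\mathcal Z$. The next lemma shows that (3) defines a split cut in the sense of Cook, Kannan and Schrijver [1990].

**Lemma 1.** *Let $y^\circ$ minimize $\pi^\top y$ over $Q$, and let $j=\lfloor v^\top z^\circ\rfloor$. Then $\pi_0$ is the minimum of $\pi^\top y$ over the points of $Q$ with $v^\top z\le j$ or $v^\top z\ge j+1$.*

Proof. Every point admitted in (3) satisfies the disjunction. If $y\in Q$ satisfies the disjunction, the segment from $y$ to $y^\circ$ contains a point with $v^\top z\in\{j,j+1\}$, and its value is at most $\pi^\top y$. ■

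Thus $\pi$ and $v$ are common to all scenarios, while the position $j$ of the disjunction may vary. To select the directions $v$ we use the following transference theorem.

**Theorem 2** (Håstad [1988]). *Let $\Gamma$ be a full rank lattice in a Euclidean space of dimension $k$, and let $\zeta\notin\Gamma$. Some nonzero vector $w$ of the dual lattice satisfies*

$$\operatorname{dist}(\langle w,\zeta\rangle,\mathbb Z)\ge \frac{\|w\|\operatorname{dist}(\zeta,\Gamma)}{6k^2+1}.$$

The vector $w$ depends on $\zeta$, and we need a small set of candidates that does not. Recall that a lattice vector $v$ is *Voronoi relevant* if the bisector of $0$ and $v$ defines a facet $F_v$ of the Voronoi cell $V$. A lattice of rank $k$ has at most $2(2^k-1)$ such vectors. For fixed $k$ they can be computed in polynomial time (Micciancio and Voulgaris [2013]).

**Lemma 3.** *Every vector $w$ of a lattice of rank $k$ is a sum of Voronoi relevant vectors $v_1,\dots,v_s$ with $\sum_i\|v_i\|\le k\|w\|$.*

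Proof. Choose $\xi$ uniformly in $V$. Almost surely the segment from $\xi$ to $\xi+w$ passes from cell to cell through relative interiors of facets. Each crossing changes the center of the cell by a relevant vector $v$ with $\langle v,w\rangle>0$, and these steps sum to $w$.

Since the translates of $V$ tile the space, the expected number of steps equal to such a $v$ is

$$\frac{\operatorname{vol}(F_v-[0,w])}{\operatorname{vol}V}\le\frac{\|w\|\operatorname{area}F_v}{\operatorname{vol}V}.$$

Decomposing $V$ into pyramids gives $\sum_v\|v\|\operatorname{area}F_v=2k\operatorname{vol}V$. By symmetry, the vectors with $\langle v,w\rangle>0$ contribute at most half of this sum. The expected total length of the steps is therefore at most $k\|w\|$. ■

Let $q$ be a rational positive semidefinite quadratic form on $\mathbb R^n$. Then $\bar q(z)=\min_u q(u,z)$ is such a form on $\mathbb R^p$, and its kernel $N$ is a rational subspace. Give $N^\perp$ the Euclidean norm $\|v\|_q=\max\{v^\top z\mid\bar q(z)\le1\}$, so that

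$$|v^\top z|\le\|v\|_q\sqrt{q(u,z)}\qquad\text{for all }(u,z)\in\mathbb R^n,\ v\in N^\perp. \tag{4}$$

Let $\mathcal V(q)$ be the set of Voronoi relevant vectors of $\mathbb Z^p\cap N^\perp$ in this norm. It has fewer than $2^{p+1}$ members.

**Lemma 4.** *Let $y=(u,z)\in\mathbb R^n$ and $\rho>0$, and suppose that no $y'\in\mathcal Z$ has $q(y'-y)<\rho^2$. Then some $v\in\mathcal V(q)$ satisfies $\operatorname{dist}(v^\top z,\mathbb Z)\ge\rho\|v\|_q/(7p^3)$.*

Proof. In $\mathbb R^p/N$ with norm $\sqrt{\bar q}$, the image of $\mathbb Z^p$ is a full rank lattice, and the image of $z$ is at distance at least $\rho$ from it. The dual lattice is $\mathbb Z^p\cap N^\perp$ with norm $\|\cdot\|_q$. Take $w$ from Theorem 2 and decompose it by Lemma 3. Distance to $\mathbb Z$ is subadditive, so

$$\sum_i\operatorname{dist}(v_i^\top z,\mathbb Z)\ge\frac{\rho\|w\|_q}{6p^2+1}\ge\frac{\rho}{7p^3}\sum_i\|v_i\|_q.$$

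One of the $v_i$ therefore has the required property. ■

The last lemma of this section frees our estimates from the magnitude of $b$.

**Lemma 5.** *Let $s_i(y)=a_i^\top y-\beta_i$, $i\in I$, be finitely many functions, where the $\beta_i$ are real and the rows $a_i^\top$ form an integral matrix of rank at most $d$ with subdeterminants at most $\Theta$ in absolute value. Suppose that $O=\{y\mid s_i(y)>0,\ i\in I\}$ misses $\mathcal Z$, and that $I$ is minimal with this property. Then $s_i\le d\Theta$ on $O$ for every $i\in I$.*

Proof. Let $y\in O$ and $i\in I$. By minimality, some $y'\in\mathcal Z$ has $s_j(y')>0$ for all $j\ne i$. Let $J$ be a column basis of the matrix, and choose $h$ supported on $J$ with $a_j^\top h=a_j^\top(y-y')$ for all $j$.

Consider the vectors $h'$ supported on $J$ such that $a_j^\top h'\ge0$ whenever $a_j^\top h\ge0$, and $a_j^\top h'\le0$ whenever $a_j^\top h\le0$. They form a pointed cone. Its extreme rays are generated by integral vectors of cofactors, whose products with the rows $a_j$ are at most $\Theta$ in absolute value. By Carathéodory's theorem, $h=\sum_l\theta_lh_l$ with at most $d$ such generators and $\theta_l\ge0$.

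Put $y''=y'+\sum_l\lfloor\theta_l\rfloor h_l\in\mathcal Z$. Each $s_j(y'')$ lies between $s_j(y')$ and $s_j(y)$, and so is positive for $j\ne i$. Hence $s_i(y'')\le0$, and $s_i(y)\le s_i(y)-s_i(y'')\le d\Theta$. ■

## 3. Foundations of Exact Convexification

Given a list $\mathcal T$, let $Q_0(b)=\{y\mid Wy\ge b\}$, let $Q_k(b)$ be the result of $k$ rounds, and let $\varphi_k(b)$ be the minimum of $g^\top y$ over $Q_k(b)$. The right hand side of a template can only increase from round to round. Consequently, for $k\ge1$,

$$\varphi_k(b)=\operatorname{Min}\{g^\top y\mid Wy\ge b,\ \ \pi^\top y\ge\pi_0^k(b;\pi,v)\ \ \forall(\pi,v)\in\mathcal T\}, \tag{5}$$

where $\pi_0^k$ is the value (3) in round $k$. The matrix of this LP depends on neither $b$ nor $k$.

Let $M$ be the number of extreme rays of the projection cone

$$\{(\sigma,\mu)\in\mathbb R_+\times\mathbb R^m_+\mid W_u^\top\mu=\sigma g_u\}. \tag{6}$$

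For pure integer recourse, $M=m+1$. In general an extreme ray is determined by its support, which has at most $n_u+1$ elements, so $M\le(m+1)^{n_u+1}$. If $W$ consists of the sign constraints and $m_0$ further rows, eliminating the multipliers of $u\ge0$ gives $M\le(m+1)^{m_0}+p$. The rays can be enumerated in polynomial time when $n_u$ or $m_0$ is fixed.

Put $d=p$ if $n_u=0$, and $d=p+1$ otherwise.

**Theorem 6 (The Exact C³ Theorem).** *Suppose that A1 and A2 hold. Let $\epsilon\in(0,\frac12]$ be rational and $L=\ln(n\Delta/\epsilon)$. There are a list $\mathcal T$ of templates and an integer $K$, constructed from $W$, $g$ and $\epsilon$, with*

$$|\mathcal T|\le(Cp^6ML)^d,\qquad K\le Cp^{10}L$$

*for an absolute constant $C$, such that the following hold for every $b\in\mathbb R^m$.*

*(a) $\varphi(b)-\epsilon\le\varphi_K(b)\le\varphi(b)$. In particular, $Q_K(b)$ is empty if (2) is infeasible.*

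*(b) If $n_u=0$, then $\varphi_K(b)=\varphi(b)$.*

*(c) If the system $Wy\ge b$ includes the bounds $0\le z\le1$, then $\varphi_K(b)=\varphi(b)$.*

*For fixed $p$, given the extreme rays of (6), the list can be computed in time polynomial in $M$ and the encoding lengths of $W$, $g$, $\Delta$ and $\epsilon$.*

The coefficients will be Lagrangian combinations of the objective and a few rows, with multipliers taken from a geometric grid. Each combination has an error, and we weight it by a determinant. Where a weighted error is nearly maximal, the cuts with neighboring multipliers confine the offending points to a set much smaller than an ellipsoid that misses $\mathcal Z$. The location and size of this ellipsoid depend on $b$. Its shape depends only on the multipliers, and this allows the split directions to be chosen in advance.

### 3.1 A Grid of Common Coefficients

Let $A$ be an integral matrix with rows $a_1^\top,\dots,a_M^\top$, and let $\hat g\in\mathbb Z^n$. Suppose that $A$ with $\hat g^\top$ appended has rank at most $d$ and subdeterminants at most $\Theta\ge1$ in absolute value. For $\delta\in(0,\frac12]$, put

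$$\alpha=\frac1{200\,d\,p^3},\qquad S=d\Theta,\qquad H=\frac{8dS}{\delta},\qquad K_0=\left\lceil\frac{(2d+3)\ln H}{\alpha^2}\right\rceil,$$

$$\Lambda=\{(1+\alpha)^j\mid j\in\mathbb Z\}\cap[H^{-2d-3},H].$$

Let $\mathcal L$ be the set of $\lambda\in(\Lambda\cup\{0\})^M$ whose support indexes linearly independent rows of $A$. Define

$$\pi_\lambda=\hat g+A^\top\lambda,\qquad q_\lambda(h)=(\pi_\lambda^\top h)^2+\sum_i(\lambda_ia_i^\top h)^2,$$

$$\mathcal T(\hat g)=\{(\pi_\lambda,v)\mid\lambda\in\mathcal L,\ v\in\mathcal V(q_\lambda)\}.$$

The list $\mathcal T(0)$ is defined with the same constants and with $0$ in place of $\hat g$.

**Proposition 7.** *Let $\beta\in\mathbb R^M$ and $\gamma\in\mathbb R$, and suppose that no $y\in\mathcal Z$ satisfies both $Ay>\beta-\delta\mathbf 1$ and $\hat g^\top y<\gamma$. Apply $K_0$ rounds of a list containing $\mathcal T(\hat g)\cup\mathcal T(0)$ to a polyhedron contained in $\{y\mid Ay\ge\beta\}$. Then every remaining point satisfies $\hat g^\top y>\gamma-\delta$.*

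Proof. We write $Q$ for the current polyhedron, and may assume that it is initially nonempty.

*Step 1. Bounded slacks.* Put $s_0(y)=\gamma-\hat g^\top y$ and $s_i(y)=a_i^\top y-\beta_i+\delta$. We must show that $s_0<\delta$ on the final polyhedron.

Choose a minimal subsystem of the inequalities $s_i>0$, $0\le i\le M$, that has no solution in $\mathcal Z$. Let $I$ be its set of indices other than $0$. If the subsystem omits the index $0$, replace $(\hat g,\gamma)$ by $(0,1)$ and use $\mathcal T(0)$. Then $s_0\equiv1$, and the conclusion $s_0<\delta$ says that no point remains, which suffices.

In both cases the set $O=\{y\mid s_i(y)>0,\ i\in I\cup\{0\}\}$ misses $\mathcal Z$. By Lemma 5 and the definition of $s_i$,

$$s_i\le S\ \text{ on } O\quad(i\in I\cup\{0\}),\qquad s_i\ge\delta\ \text{ on } Q\quad(i\in I). \tag{7}$$

If $I$ is empty or the submatrix $A_I$ is zero, then $O=\{s_0>0\}$. This set misses $\mathcal Z$ only if it is empty, and we are done. Assume henceforth that $A_I\neq0$.

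*Step 2. Weighted errors.* Fix a column basis $J$ of $A_I$. For a row basis $B\subseteq I$ of $A_I$, let $\Delta_B=|\det A_{BJ}|\in[1,\Theta]$. Call $\lambda\in\mathcal L$ *admissible* if its support is such a basis $B$, and define

$$e(y,\lambda)=s_0(y)-\sum_{i\in B}\lambda_is_i(y),\qquad \operatorname{vol}(\lambda)=\Delta_B\prod_{i\in B}\lambda_i.$$

Note that $e(y,\lambda)$ is a constant minus $\pi_\lambda^\top y$. We say that $Q$ has *level* $t$ if

$$e(y,\lambda)\operatorname{vol}(\lambda)\le t\qquad\text{for all } y\in Q\text{ and all admissible }\lambda. \tag{8}$$

If $y\in Q$ and $e(y,\lambda)>0$, then $y\in O$, and (7) gives

$$e(y,\lambda)\le S,\qquad\lambda_i\le S/\delta,\qquad\operatorname{vol}(\lambda)\le H^{d+1}. \tag{9}$$

Hence the initial polyhedron has level $H^{d+2}$.

We claim that if $Q$ has level $t\ge H^{-d-1}$, then after one round it has level $(1-\alpha^2)t$. Fix an admissible $\lambda$ with support $B$, put $\eta=t/\operatorname{vol}(\lambda)$, and consider the cap

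$$\mathcal C=\{y\in Q\mid e(y,\lambda)>(1-\alpha^2)\eta\}.$$

It suffices to show that the round removes $\mathcal C$, which we do in Steps 3 to 5. We may assume that $\mathcal C\ne\emptyset$. Then (9) yields

$$H^{-2d-2}\le\eta\le2S. \tag{10}$$

*Step 3. The cap is small.* Let $y\in\mathcal C$ and $i\in B$. By (9), $(1+\alpha)\lambda_i\le2S/\delta\le H$, so multiplying $\lambda_i$ by $1+\alpha$ gives an admissible vector. For that vector, (8) reads

$$e(y,\lambda)-\alpha\lambda_is_i(y)\le\frac{\eta}{1+\alpha}.$$

Hence $\lambda_is_i(y)>(\frac1{1+\alpha}-\alpha)\eta\ge(1-2\alpha)\eta$.

By (7) and (10), this implies $\lambda_i/(1+\alpha)\ge\eta/(4S)\ge H^{-2d-3}$. So dividing $\lambda_i$ by $1+\alpha$ also gives an admissible vector, for which (8) reads

$$e(y,\lambda)+\frac{\alpha}{1+\alpha}\lambda_is_i(y)\le(1+\alpha)\eta.$$

Hence $\lambda_is_i(y)<(1+\alpha)^2\eta$. Altogether,

$$(1-2\alpha)\eta\le\lambda_is_i(y)\le(1+3\alpha)\eta\qquad(y\in\mathcal C,\ i\in B). \tag{11}$$

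On $\mathcal C$, therefore, each $\lambda_ia_i^\top y$ varies by at most $5\alpha\eta$. By (8), $\pi_\lambda^\top y$ varies by at most $\alpha^2\eta$. Thus

$$\sqrt{q_\lambda(y'-y)}\le6\alpha\sqrt d\,\eta\qquad(y,y'\in\mathcal C). \tag{12}$$

*Step 4. A larger ellipsoid misses $\mathcal Z$.* Fix $y\in\mathcal C$ and put $\rho=\eta/(4\sqrt d)$. Let $h$ satisfy $q_\lambda(h)<\rho^2$. We show that $y+h\in O$.

For $i\in B$, (11) gives $|\lambda_ia_i^\top h|<\eta/4<\lambda_is_i(y)$, so $s_i(y+h)>0$.

For $j\in I\setminus B$, write $a_j=\sum_{i\in B}\psi_ia_i$. Choose $\theta\in\Lambda$ with $\eta/4\le\theta s_j(y)\le\eta/2$. This is possible because the permitted interval has endpoints in the ratio two and, by (7) and (10), lies in $[\eta/(4S),S/\delta]\subseteq[H^{-2d-3},H]$.

If $\psi_i\ne0$, form an admissible vector $\lambda'$ from $\lambda$ by setting $\lambda'_i=0$ and $\lambda'_j=\theta$. Then

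$$e(y,\lambda')=e(y,\lambda)+\lambda_is_i(y)-\theta s_j(y)>(\tfrac32-2\alpha-\alpha^2)\eta>\eta,$$

so (8) forces $\operatorname{vol}(\lambda')<\operatorname{vol}(\lambda)$. By Cramer's rule, $\operatorname{vol}(\lambda')/\operatorname{vol}(\lambda)=|\psi_i|\theta/\lambda_i$. Therefore $|\psi_i|\le4\lambda_is_j(y)/\eta$ for all $i\in B$, and

$$|a_j^\top h|\le\frac{4s_j(y)}{\eta}\sum_{i\in B}|\lambda_ia_i^\top h|<\frac{4s_j(y)}{\eta}\sqrt d\,\rho=s_j(y).$$

Thus $s_j(y+h)>0$.

Finally, $e(y+h,\lambda)>(1-\alpha^2)\eta-\rho>0$. Since the slacks indexed by $B$ are positive at $y+h$, it follows that $s_0(y+h)>0$. Hence $y+h\in O$.

*Step 5. One template removes the cap.* By Step 4 and Lemma 4, some $v\in\mathcal V(q_\lambda)$ satisfies

$$\operatorname{dist}(v^\top z,\mathbb Z)\ge\frac{\eta\|v\|_{q_\lambda}}{28\sqrt d\,p^3}>6\alpha\sqrt d\,\eta\,\|v\|_{q_\lambda}.$$

By (4) and (12), no point $(u',z')\in\mathcal C$ has $v^\top z'\in\mathbb Z$. Every point admitted in (3) for the template $(\pi_\lambda,v)$ therefore satisfies $e(\cdot,\lambda)\le(1-\alpha^2)\eta$. Since $e(\cdot,\lambda)$ is a constant minus $\pi_\lambda^\top y$, the cut of this template implies that inequality. This proves the claim of Step 2.

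*Step 6. Conclusion.* We have $(1-\alpha^2)^{K_0}\le H^{-2d-3}$, and a level, once attained, persists as $Q$ shrinks. So the final polyhedron has level $H^{-d-1}$.

Suppose that it contains a point $y$ with $s_0(y)\ge\delta$. Then $y\in O$. Take an admissible $\lambda$ whose nonzero entries lie in $[2/H,4/H]$. By (7),

$$e(y,\lambda)\ge\delta-4dS/H=\delta/2>1/H,$$

while $\operatorname{vol}(\lambda)\ge H^{-d}$. This contradicts (8). ■

The objects $I$, $J$ and $\gamma$ vary with the right hand side, but they enter only the analysis. The list does not refer to them.

### 3.2 Proof of the Exact C³ Theorem

Proof of Theorem 6. Let $(\sigma_i,\mu_i)$, $i=1,\dots,M$, generate the extreme rays of (6). By Cramer's rule we may take them integral, each with at most $n_u+1\le n$ nonzero entries, all at most $\Delta$. Put $a_i=W^\top\mu_i$ and $\tau_i=W_z^\top\mu_i-\sigma_ig_z$, so that

$$a_i^\top y=\sigma_i\,g^\top y+\tau_i^\top z.$$

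The entries of $a_i$ and $\tau_i$ are at most $R=n\Delta^2$ in absolute value. By Farkas' lemma, for any $z\in\mathbb R^p$ and $\theta\in\mathbb R$,

$$\exists u:\ W(u,z)\ge b,\ g^\top(u,z)\le\theta\quad\Longleftrightarrow\quad\sigma_i\theta+\tau_i^\top z\ge\mu_i^\top b\ \ \forall i. \tag{13}$$

The vectors $a_i$ and $g$ lie in the span of $g$ and the $p$ integer coordinate vectors, which has dimension at most $d$. We may therefore use §3.1 with $\Theta=(dR)^d$ and $\delta=\epsilon/2$.

Let $\mathcal T$ consist of $\mathcal T(g)$, $\mathcal T(0)$, the templates $(a_i,\tau_i)$ with $\sigma_i=0$ and $\tau_i\ne0$, and at most $2^{p+1}$ further templates named in (b) and (c) below. Put $K=K_0+p+1$.

We have $\ln H=O(pL)$ and $1/\alpha=O(p^4)$. Hence $K=O(p^{10}L)$ and $|\Lambda|=O(p^6L)$. Moreover,

$$|\mathcal T|\le2^{p+2}(1+M|\Lambda|)^d+M+2^{p+1},$$

which gives the stated bound. For fixed $p$ the members of $\Lambda$ have $O(L)$ bits, and each $\mathcal V(q_\lambda)$ is computable in polynomial time. This proves the final assertion of the theorem.

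(a) Rounds preserve feasible points, so $\varphi_K(b)\le\varphi(b)$. Let $\beta_i=\lceil\mu_i^\top b\rceil$ if $\sigma_i=0$, and $\beta_i=\mu_i^\top b$ otherwise. The templates $(a_i,\tau_i)$ ensure that $Ay\ge\beta$ on $Q_1(b)$.

Suppose that $y\in\mathcal Z$ and $Ay>\beta-\delta\mathbf 1$. If $\sigma_i=0$, integrality gives $\tau_i^\top z\ge\beta_i\ge\mu_i^\top b$. If $\sigma_i\ge1$, then

$$\sigma_i(g^\top y+\delta)+\tau_i^\top z\ge a_i^\top y+\delta>\mu_i^\top b.$$

By (13), $\varphi(b)\le g^\top y+\delta$. Proposition 7 thus applies with $\hat g=g$ and any real $\gamma\le\varphi(b)-\delta$. If $\varphi(b)=+\infty$, then $\gamma$ is arbitrary, $Q_{K_0+1}(b)$ is empty, and (a), (b) and (c) all hold. Otherwise $\varphi(b)$ is finite by A2, and

$$g^\top y\ge\varphi(b)-\epsilon\quad\text{on } Q_{K_0+1}(b). \tag{14}$$

(b) If $g=0$, there is nothing more to prove. Otherwise include the template $(g,g)$. Since $\varphi(b)$ is an integer and $\epsilon<1$, one more round turns (14) into $g^\top y\ge\varphi(b)$.

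(c) For $\xi\in\{0,1\}^k$, $0\le k\le p$, the function $\chi_\xi(z)=\sum_{j\le k}|z_j-\xi_j|$ is affine on the unit cube. Let $\ell_\xi\in\mathbb Z^p$ be its linear part. Whenever $W$ contains the rows of the bounds $0\le z\le1$, include the templates

$$((0,\ell_\xi),\ell_\xi)\quad(k=p),\qquad(g+R(0,\ell_\xi),\ \mathbf e_{k+1})\quad(k<p),$$

where $\mathbf e_{k+1}$ is a unit vector. We derive the inequalities

$$g^\top y+R\chi_\xi(z)\ge\varphi(b) \tag{15}$$

by downward induction on $k$.

Let $k=p$, and suppose first that $z=\xi$ extends to a feasible solution of (2). For any $y\in Q_0(b)$, the right side of (13) holds at $\xi$ with $\theta=g^\top y+R\chi_\xi(z)$. Indeed, the rows with $\sigma_i=0$ hold by feasibility, and the others hold because $|\tau_i^\top(z-\xi)|\le R\chi_\xi(z)$. This gives (15).

If $\xi$ does not extend, then $\chi_\xi>0$ on $Q_0(b)$, so the first round yields $\chi_\xi\ge1$. Then (15) follows from (14). Hence (15) holds on $Q_{K_0+1}(b)$ for every $\xi$ of length $p$.

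Now suppose that (15) holds for $(\xi,0)$ and $(\xi,1)$, where $\xi$ has length $k<p$. At a point with $z_{k+1}$ integral, $\chi_\xi=\chi_{(\xi,z_{k+1})}$, so the next round yields (15) for $\xi$. After $p$ rounds we reach the empty vector $\xi$, for which (15) reads $g^\top y\ge\varphi(b)$. ■

**Remark:** For rational $b$, part (a) also determines the exact value of a feasible mixed-integer subproblem. Let $N$ be a positive integer with $Nb$ integral. By (13), $\varphi(b)$ has the form $j/(N\sigma)$ with integers $j$ and $1\le\sigma\le\Delta$. Distinct numbers of this form differ by at least $1/(N\Delta^2)$. If $\epsilon$ is smaller than that, $\varphi(b)$ is the least such number that is at least $\varphi_K(b)$. ◇◇

In the original C³ Theorem the scenarios share the multipliers as well as the coefficients. The same can be arranged here.

**Proposition 8.** *Let $G$ be a rational matrix with $N$ rows, and let $(\pi,v)$ be a template with $\pi$ a nonnegative combination of those rows. Suppose that the rows and $(0,v)$ span a space of dimension at most $d$. There is a set $\mathcal E$ of at most $(N+1)^d$ triples $(\lambda,\sigma,\nu)\in\mathbb Q^N_+\times\{0,1\}\times\mathbb Q$ such that, for every $\rho\in\mathbb R^N$, the value (3) for $Q=\{y\mid Gy\ge\rho\}$ is*

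$$\operatorname*{Max}_{(\lambda,\sigma,\nu),(\lambda',\sigma',\nu')\in\mathcal E}\ \inf\{\theta\mid\sigma\theta+\nu j\ge\lambda^\top\rho,\ \ \sigma'\theta+\nu'j\ge\lambda'^\top\rho,\ \ j\in\mathbb Z\}. \tag{16}$$

Proof. Let $\mathcal E$ consist of suitably scaled generators of the extreme rays of the pointed cone

$$\{(\lambda,\sigma,\nu)\mid\lambda\ge0,\ \sigma\ge0,\ G^\top\lambda=\sigma\pi+\nu(0,v)\}.$$

Each ray is determined by the support of $(\lambda,\sigma)$, which has at most $d$ elements. By Farkas' lemma, some $y\in Q$ has $\pi^\top y\le\theta$ and $v^\top z=j$ if and only if $\sigma\theta+\nu j\ge\lambda^\top\rho$ for all members of $\mathcal E$.

For fixed $\theta$, each of these inequalities confines $j$ to a half-line, to the whole line, or to the empty set. They have a common integer solution if and only if every two of them do. For each pair the admissible values of $\theta$ are closed upward, and (16) follows. ■

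Each inner problem in (16) is solved by rounding. For example, if $\sigma=\sigma'=1$ and $\nu>0>\nu'$, its value is

$$\operatorname{Min}\{\lambda^\top\rho-\nu j,\ \lambda'^\top\rho-\nu'(j+1)\},\qquad j=\left\lfloor\frac{(\lambda-\lambda')^\top\rho}{\nu-\nu'}\right\rfloor.$$

This is the two-term formula of Sen and Higle [2000, Corollary 4], with a moving disjunction.

By (13), the proof of Theorem 6 is unchanged if the rounds start from the aggregated system $a_i^\top y\ge\mu_i^\top b$, $i=1,\dots,M$. Every coefficient vector in $\mathcal T$ is a nonnegative combination of the $a_i$, so Proposition 8 then applies in every round. For fixed $p$, all right hand sides are therefore given by one recursion in $b$. It has size polynomial in $M$, $m$ and $L$, and requires no cut generation LP.

## 4. Algorithmic Aspects of Exact Convexification

Theorem 6 applies to every first stage decision, but the functions $\pi_0^k$ need not be convex in $x$. To obtain a Benders master program we convexify them, as in the D² algorithm. For this section, assume

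A3. $\Omega$ is finite, the first stage decision is sought in a nonempty finite set $D$ of extreme points of a convex set $X$, and $f<\infty$ on $D\times\Omega$.

For $x\in\operatorname{conv}D$ and each template, define

$$\pi_c^k(x,\omega;\pi,v)=\operatorname{Min}\Big\{\sum_{x'\in D}\theta_{x'}\,\pi_0^k(b(x',\omega);\pi,v)\ \Big|\ \sum_{x'}\theta_{x'}x'=x,\ \sum_{x'}\theta_{x'}=1,\ \theta\ge0\Big\}.$$

The values $\pi_0^k$ used here are finite, because the subproblems are feasible and each $\pi$ is a nonnegative combination of rows of $W$. Let $f_c^k(x,\omega)$ be the value of (5) with $b=b(x,\omega)$ and with $\pi_c^k$ in place of $\pi_0^k$.

**A D² Algorithm with a Fixed Cut Matrix**

0. *Initialize.* Construct $\mathcal T$ and $K$ with $\epsilon=\frac12$. Choose $x^1\in D$ and put $k\leftarrow1$.
1. *Update the right hand sides.* Append one round to the recursion that defines the functions $\pi_0^k$.
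2. *Solve one LP for each scenario.* Evaluate $f_c^k(\cdot,\omega)$ and a subgradient at $x^k$. Add the expectation of the resulting affine minorants to the master program.
3. *Solve the master program over $D$.* Call its solution $x^{k+1}$. If $x^{k+1}=x^l$ for some $l$ with $K\le l\le k$, stop. Otherwise put $k\leftarrow k+1$ and return to 1.

**Theorem 9.** *Suppose that A1–A3 hold and that the recourse is pure integer or mixed 0-1. For all $k\ge K$, where $K=O(p^{10}\ln(n\Delta))$, we have $f_c^k=f$ on all of $D\times\Omega$. The algorithm stops at a decision that is optimal over $D$ within $K+|D|$ iterations.*

Proof. An extreme point is a convex combination of points of $D$ only in the trivial way. Hence $\pi_c^k=\pi_0^k$ on $D$, and $f_c^k(x,\omega)=\varphi_k(b(x,\omega))\le f(x,\omega)$ there. By Theorem 6, equality holds for $k\ge K$.

The function $f_c^k(\cdot,\omega)$ is finite, convex and polyhedral on $\operatorname{conv}D$. So the minorants in Step 2 exist and are valid on $D$. At termination the master objective is a lower bound on $D$ that is exact at its minimizer, which is therefore optimal. Finally, two of $x^K,\dots,x^{K+|D|}$ must coincide. ■

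Compared with Theorem 8 of Sen and Higle [2000], the threshold is explicit and independent of $D$ and $\Omega$. Exactness extends to decisions that were never visited, and unbounded general integer variables are allowed in the pure case. In return, we use general split disjunctions and a whole round in each iteration. We make no claim of efficiency for the envelopes $\pi_c^k$ or for the master program.

## 5. Limitations and Conclusions

For pure integer recourse with fixed $p$, Theorem 6 uses $O(m^p\log^p\Delta)$ templates. The exponent of $m$ cannot be lowered by more than two, even if the scenarios share only their split directions.

**Theorem 10.** *Fix $p\ge4$ and put $k=p-2$. For every $s\ge p$ there is a pure integer problem (2) satisfying A1 and A2, with $m=2s+1$, $\log\Delta=O(\log m)$ and $\varphi$ finite everywhere, that has the following property. Let $\mathcal V\subseteq\mathbb Z^p$ be finite and let $N$ be an integer. Suppose that for every $b\in\mathbb Z^m$, some sequence of at most $N$ split cuts with directions in $\mathcal V$ raises the LP value above $\varphi(b)-1$. Then*

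$$|\mathcal V|\ge\binom sk\Big/\big(k!\,k^k\big)=\Omega(m^{p-2}).$$

Proof. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its kernel. Any family of more than $k!\,k^k$ sets of size $k$ contains a sunflower with $k+1$ members (Erdős and Rado [1960]).

Take a prime $q$ with $s<q\le2s$. We first choose $a_1,\dots,a_s\in\mathbb Z^{k+1}$ with

$$a_i\equiv(1,i,\dots,i^{k-2},0,0)\pmod q \tag{17}$$

and with two further properties, in which $U(B)$ denotes the span of $\{a_i\mid i\in B\}$.

(i) Any $k$ of the vectors are linearly independent.

(ii) If $k$-sets $B_1,\dots,B_{k+1}$ form a sunflower with kernel $B_0$, then $\bigcap_lU(B_l)=U(B_0)$.

Let $k_0=|B_0|$. Given (i), property (ii) holds if the cofactor normals of $U(B_1),\dots,U(B_{k+1-k_0})$ have nonzero Gram determinant. This determinant is a nonzero polynomial in the entries of the $a_i$. To see this, assign the first $k_0$ unit vectors to $B_0$, and assign all the remaining unit vectors except the $l$-th of them to $B_l\setminus B_0$.

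Property (i) is also expressed by nonzero polynomials. The product of all these polynomials has degree $s^{O(1)}$. A nonzero polynomial cannot vanish on a grid that has more values in each coordinate than its degree. So (17), (i) and (ii) can be met with entries of size $s^{O(1)}$.

With integer variables $(\zeta,w)\in\mathbb Z^{k+1}\times\mathbb Z$, consider

$$\operatorname{Min}\{w\mid w\ge b_0,\ \ w+a_i^\top\zeta\ge b_i^+,\ \ w-a_i^\top\zeta\ge b_i^-,\ \ i=1,\dots,s\}.$$

Its value is finite for every $b$. Let $\Pi$ be the product, over all $(k-1)$-subsets of the $a_i$, of the determinants formed by their first $k-1$ coordinates. Modulo $q$ these are nonzero Vandermonde determinants, so $q$ does not divide $\Pi$.

Fix a $k$-set $B$. Put $\beta_i=\Pi$ for one $i\in B$, and $\beta_i=0$ for the other members of $B$. The line

$$\ell=\{\zeta\mid a_i^\top\zeta=\beta_i,\ i\in B\}$$

contains no integer point. Indeed, by (17) such a point would give a nonzero polynomial modulo $q$ of degree at most $k-2$ with $k-1$ roots. On the other hand, any $k-1$ of the equations have an integer solution, by Cramer's rule and the choice of $\Pi$.

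Set $b_0=0$, $b_i^\pm=\pm\beta_i$ for $i\in B$, and $b_i^\pm=-t$ for $i\notin B$. Then $\varphi(b)\ge1$. As the integer $t$ grows, the relaxation contains an arbitrarily long segment of $\ell\times\{0\}$.

Consider a split cut with direction $(v,v_w)\in\mathcal V$. If $v^\top\zeta$ is a constant integer on $\ell$, the cut preserves the segment. If $v^\top\zeta$ is not constant on $\ell$, the cut preserves the equally spaced points of the segment at which $v^\top\zeta$ is integral, and everything between them. It then shortens the segment by at most an amount independent of $t$.

For large $t$, therefore, $N$ cuts of these two kinds leave the LP value at $0\le\varphi(b)-1$. So $\mathcal V$ contains a direction for which $v^\top\zeta$ is constant and fractional on $\ell$. Such a $v$ lies in $U(B)$. It lies in no $U(B')$ with $B'\subsetneq B$, because the equations indexed by $B'$ have an integer solution.

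By (ii), one direction cannot play this role for all $k+1$ members of a sunflower. It therefore serves at most $k!\,k^k$ of the $\binom sk$ sets $B$. ■

Several other features of Theorem 6 are also forced.

*The list cannot describe all of the integer hulls.* For $0<j<\Delta$, the integer hull of $\{z_2\ge0,\ \Delta z_1+z_2\ge j\}$ has the facet $jz_1+z_2\ge j$, through $(0,j)$ and $(1,0)$. A matrix that describes all these hulls has at least $\Delta-1$ rows. For a given objective with entries at most $\Delta$, Theorem 6 uses $O(\log^2\Delta)$ rows.

*Chvátal-Gomory cuts do not suffice.* For the triangle with vertices $(0,0)$, $(0,1)$ and $(t,\frac12)$, they need at least $t$ rounds to derive $z_1\le0$ (Schrijver [1986, §23.3]). Split cuts themselves can need $\Omega(\log\Delta)$ rounds with three variables (Basu, Conforti, Di Summa and Jiang [2020, Remark 2.10]). So for fixed $p\ge3$, $K$ has the right order in $\Delta$.

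*The error in part (a) cannot be removed.* Example 2 of Cook, Kannan and Schrijver [1990] has two integer variables and one continuous variable, and no finite sequence of split cuts attains its value.

*Rounding is needed in the right hand sides.* Sen and Higle [2000, equation (22)] propose a representation, for all $x$, by finitely many cuts whose right hand sides are minima of affine functions. The value of such an LP is continuous on its domain, whereas $\operatorname{Min}\{z\mid z\ge x,\ z\in\{0,1\}\}=\lceil x\rceil$ on $[0,1]$. That representation therefore cannot hold in general. Theorem 6(c) and (16) provide a replacement.

To summarize, a fixed list of common split cuts can be made sufficient for all scenarios and all first stage decisions, exactly in the pure integer and mixed 0-1 cases and within $\epsilon$ otherwise. In fixed dimension the list has polynomial length. We have not optimized the constants, and the full list is far too long for direct computation. It remains to close the gap between the exponents $p-2$ and $p$, and to find a practical rule for generating only the templates that a given set of scenarios requires.

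**Bibliographic Notes.** The random segment in Lemma 3 is borrowed from Bonifas and Dadush [2015]. Lemma 5 uses the proximity argument of Cook, Gerards, Schrijver and Tardos [1986]. The ellipsoid in Step 4 is a variant of that of Dikin [1967], and the exchange argument is the usual one for bases of maximum volume, as in Awerbuch and Kleinberg [2008]. The first round in §3.2 consists of projected Chvátal-Gomory cuts (Bonami et al. [2008]). Part (c) follows the familiar conversion of a 0-1 enumeration tree into cuts (Balas [1979]; Basu et al. [2020, Theorem 2.1]), here with a penalty that is independent of $b$. The convexification at extreme points in §4 is due to Sen and Higle.
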